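# √T REGRET IN LINEAR MDPS FROM ONE STOCHASTIC LANGEVIN UPDATE PER STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret guarantees for Langevin Thompson sampling in linear MDPs run the sampler until it mixes, which can take order $k$ full-batch gradient steps in episode $k$. We show that one replayed transition per environment step, shared by logarithmically many chains, is enough. Given a routine that approximately maximizes linear action-values, and initial states fixed in advance, our algorithm has regret $\tilde O(d^2H^2\sqrt T)$. Here $d$ is the feature dimension, $H$ the horizon, and $T=KH$ the number of steps in $K$ episodes. Each step costs $\tilde O(d)$ arithmetic operations and $\tilde O(1)$ action maximizations. With $dH$ replayed transitions per step, the regret is $\tilde O(d^{3/2}H^{3/2}\sqrt T)$. We also prove that truncating the usual warm-started sampler fails. With its prescribed step size, a polylogarithmic temperature above an absolute constant, and $O(1)$ full-batch steps per episode, its regret can be $\tilde\Omega(K)$ even with polynomially many chains.

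## A MAIN RESULTS

The PETS paper (Anonymous) aims to make Thompson sampling practical for continuous control by combining parallel Langevin chains with approximate action maximization. Its analysis, like that of LMC-LSVI (Ishfaq et al., 2024), concerns an expensive algorithm. In episode $k$, each layer maximizes over actions at every stored state and takes $\tilde O(\kappa_k)$ full-batch gradient steps. The condition number $\kappa_k$ can be of order $k$.

We ask whether $\sqrt T$ regret is possible on the budget of an ordinary off-policy agent, which replays a few transitions per environment step. Table 1 gives the answer.

**Table 1:** Cost per environment step in episode $k$, and regret, for linear MDPs with initial states fixed in advance.

| Method | Gradient steps | Action maximizations | Regret |
|---|---|---|---|
| Algorithm 2 of PETS, as stated there | $\tilde O(\kappa_k)$, full batch | order $k$ | $\tilde O(d^{3/2}H^{3/2}\sqrt T)$ |
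| The same, truncated (conditions of Theorem C.9) | $O(1)$ per chain, full batch | order $k$ per chain | $\tilde\Omega(K)$ |
| Theorem C.8 with $J=1$ | $\tilde O(1)$, one transition | $\tilde O(1)$ | $\tilde O(d^2H^2\sqrt T)$ |
| Theorem C.8 with $J=dH$ | $\tilde O(dH)$, one transition each | $\tilde O(dH)$ | $\tilde O(d^{3/2}H^{3/2}\sqrt T)$ |

The algorithm forms no $d\times d$ matrix and uses no momentum, preconditioning or variance reduction. The analysis assumes no coverage or eigenvalue condition. It rests on two ideas.

1. **Optimism without mixing.** We make the variance of the injected noise proportional to the *decrease* in step size. Along every sequence of replayed transitions, it then dominates both the initialization error and the quadratic variation of the gradient noise (Proposition C.1). Runs of any length are optimistic, and longer runs are more accurate.

2. **Critics that set their own replacement time.** The agent keeps its critic until the returns fall short of the predictions by a fixed total, and trains a successor meanwhile. Roughly, each such phase either lasts a constant factor longer than the previous one or increases a Gram determinant by a constant factor. There are therefore only $\tilde O(dH)$ phases (Lemma C.7).

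**Earlier work.** The full-batch Langevin analysis originates with Xu et al. (2022) and Ishfaq et al. (2024). Lin et al. (2026) use Langevin critics for policy optimization. Constant-cost stochastic Langevin sampling was analyzed for finitely many arms under strong log-concavity (Mazumdar et al., 2020). SGD-based Thompson sampling was analyzed for bandits with diverse contexts (Ding et al., 2021).

For linear MDPs, rare switching (Wang et al., 2021) and streaming Q-learning (Zanette & Wainwright, 2022) reduce computation, but keep $d\times d$ matrices and maximize elliptical bonuses. Our rate for $J=1$ equals the one Zanette et al. (2020) proved for randomized value iteration with exact linear algebra. We know of no earlier $\sqrt T$ guarantee for general linear MDPs at $\tilde O(d)$ cost per step.

We borrow stochastic gradient Langevin dynamics (SGLD; Welling & Teh, 2011), geometric step decay (Ge et al., 2019), and the maximum over several samples (Ishfaq et al., 2021, and PETS). Testing collected rewards against an optimistic prediction appears in Maillard et al. (2013). Widening a posterior to account for unfinished computation appears in Wenger et al. (2022).

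**Scope.** As in the PETS analysis, we always act with the sampled critic, so $\epsilon=1$. The replay buffer is stored in full. For adaptively chosen initial states, our guarantee needs $\tilde O(d)$ chains and loses a factor $d^2$. No result of the PETS paper is used in the proofs.

## B IMPLEMENTATION DETAILS

This section specifies the sampler, its parameters and the choice of actions. Features $\phi(x,a)\in\mathbb R^d$ have norm at most one.

### B.1 SGLD DETAILS

A run of length $m$ uses
$$\eta_j=\frac{e^{-\ell(j-1)/m}}{4\ell}\quad(1\le j\le m),\qquad \eta_{m+1}=0,\qquad s_j=\eta_j-\eta_{j+1},$$
where $\ell$ is the logarithmic factor in Table 2.

**Algorithm 1** SGLD with one record per update

**Input:** records $(\phi_\tau,y_\tau)_{\tau\le k}$, length $m\le k$

1. Set $w_0^i=0$ for $i\in[n]$.
2. For $j=1,\dots,m$, draw $\tau_j$ uniformly from $[k]$ and $\xi_j^1,\dots,\xi_j^n\sim\mathcal N(0,I)$, all independently. Set
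$$w_j^i=w_{j-1}^i-\eta_j\big(\langle\phi_{\tau_j},w_{j-1}^i\rangle-y_{\tau_j}\big)\phi_{\tau_j}+\sigma\sqrt{s_j}\,\xi_j^i .$$
3. Return $w^i=w_m^i$ for $i\in[n]$.

One value of $j$ is one *update*. The ratio $s_j/\eta_j$ is constant for $j<m$, so the temperature is constant until the last update.

### B.2 HYPERPARAMETERS

**Table 2:** Parameters for confidence $1-\delta$ and $J\ge1$ updates per environment step. The integer $C_0$ is a sufficiently large absolute constant. The norm bound $D$ is defined in Section C, and $D=2H\sqrt d$ is always valid.

| Symbol | Role | Value |
|---|---|---|
| $\ell$ | logarithmic factor | $\lceil4\log(10dHK/\delta)\rceil$ |
| $\iota$ | optimism level | $\ell$ for initial states fixed in advance; $C_0d\ell$ for adaptive ones |
| $n$ | number of chains | $6\iota$ |
| $b_0$ | statistical radius | $C_0H\sqrt{dn\ell}$ |
| $b$ | radius for one run | $(D^2+b_0^2m/k)^{1/2}$ |
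| $\sigma$ | noise scale | $17\iota b$ |
| $\bar W$ | maximum phase length | $\lceil K/(dH)\rceil$ |
| $E_0$ | error scale | $15000\,nHd\ell\iota^2(b_0^2+D^2dH/J)$ |
| $B$ | shortfall threshold | $4(E_0\bar W)^{1/2}$ |

Since $1/(2m)\le1-e^{-\ell/m}\le\ell/m$, the schedule satisfies, for $m\le K$,
$$\sum_js_j=\eta_1\le1,\qquad \eta_j\le2ms_j,\qquad s_j\le\frac{\ell\eta_j}m\ \ (j<m),\qquad e^{-2\ell}\le s_m\le\frac1m. \tag{1}$$

### B.3 ACTION SELECTION

We assume a deterministic measurable routine $\hat a$ satisfying
$$\langle\phi(x,\hat a(x,w)),w\rangle\ge\sup_a\langle\phi(x,a),w\rangle-1/K. \tag{2}$$
The PETS paper obtains approximate maximizers by gradient ascent under smoothness and a Polyak–Łojasiewicz condition. Any routine satisfying (2) will do, and the action space is otherwise arbitrary.

A *critic* is a family $(w_h^i)_{h\in[H],i\in[n]}$. At step $h$ and state $x$, compute $a^i=\hat a(x,w_h^i)$ and let $i^*$ maximize $\langle\phi(x,a^i),w_h^i\rangle$. Define
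$$\pi_h(x)=a^{i^*},\qquad V_h(x)=\operatorname{clip}_{[0,H]}\langle\phi(x,a^{i^*}),w_h^{i^*}\rangle,\qquad V_{H+1}=0.$$
With $Q_h(x,a)=\max_i\langle\phi(x,a),w_h^i\rangle$, condition (2) gives
$$0\le\operatorname{clip}_{[0,H]}\Big(\sup_aQ_h(x,a)\Big)-V_h(x)\le1/K. \tag{3}$$

## C REGRET ANALYSIS

We first analyze one run of Algorithm 1, then count the phases and bound the regret. The lower bound comes last.

The environment is an episodic MDP with horizon $H$, transition kernels $\mathbb P_h$ and rewards $r_h\in[0,1]$. It is linear in the sense of Jin et al. (2020):
$$\mathbb P_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle,\qquad r_h(x,a)=\langle\phi(x,a),\vartheta_h\rangle,$$
with $\|\vartheta_h\|\le\sqrt d$ and $\|\int V\,d\mu_h\|\le\sqrt d\,\|V\|_\infty$. Every measurable $V$ with values in $[0,H]$ thus has a backup
$$r_h+\mathbb P_hV=\langle\phi,\theta_h^V\rangle.$$
Let $D\in[H,2H\sqrt d]$ be a known bound on all $\|\theta_h^V\|$.

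Write $V_h^\pi$ for the value of a policy $\pi$, and let $\pi^*$ be an optimal policy, with value $V_h^*$. If episode $k$ starts at $x_1^k$ and uses $\pi^k$, then
$$\operatorname{Regret}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(x_1^k).$$

A *sweep of length $m$* builds a critic from stored episodes. For $h=H,\dots,1$, it runs Algorithm 1 on the records
$$\phi_\tau=\phi(x_h^\tau,a_h^\tau),\qquad y_\tau=r_h^\tau+V_{h+1}(x_{h+1}^\tau),$$
where $V_{h+1}$ comes from the layer just finished. A label is computed only when its record is drawn. The sweep takes $Hm$ updates.

**Algorithm 2** Self-timed SGLD value iteration

1. Play episode 1 arbitrarily and store it.
2. For phases $t=1,2,\dots$, until $K$ episodes have been played:
   - Let $k_t$ be the number of completed episodes. Queue sweeps of lengths $m=1,2,4,\dots$, with $m\le k_t$, on these $k_t$ episodes.
   - Play and store episodes using the deployed critic, or any policy if $t=1$. After each environment step, perform the next $J$ queued updates, if any remain.
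   - Phase 1 lasts one episode. A later phase ends after $\bar W$ episodes, or as soon as its *shortfall* $\sum_{k\text{ in the phase}}\big(V_1(x_1^k)-\sum_hr_h^k\big)$ reaches $B$.
   - Deploy the longest completed sweep of this phase and clear the queue.

In the next five statements, the input of Algorithm 1 is fixed and $m\le k\le K$. Write
$$\psi_j=\phi_{\tau_j},\qquad G=\frac1k\sum_\tau\phi_\tau\phi_\tau^\top,\qquad \Lambda=I+kG,\qquad \Pi_{l,j}=\prod_{q=l+1}^j(I-\eta_qG).$$
For $v\in\mathbb R^d$, define backwards in time
$$v_m=v,\qquad v_{j-1}=(I-\eta_j\psi_j\psi_j^\top)v_j,\qquad S_j=\sum_{l=j}^ms_l\|v_l\|^2,\qquad S=S_1 .$$
Both $v_j$ and $S_j$ depend only on $\tau_{j+1},\dots,\tau_m$.

**Proposition C.1.** (Pathwise domination). *For every $v$ and every sequence of indices,*
$$\eta_1\|v_0\|^2+\sum_{j=1}^m\eta_j^2\langle v_j,\psi_j\rangle^2\le S,\qquad \eta_j\|v_j\|^2\le S_j .$$

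*Proof.* Because $\eta_j\|\psi_j\|^2\le1$,
$$\|v_j\|^2-\|v_{j-1}\|^2\ge\eta_j\langle v_j,\psi_j\rangle^2.$$
Multiply by $\eta_j$ and sum. Summation by parts turns the left side into $S-\eta_1\|v_0\|^2$. For the second claim, $\|v_l\|$ is nondecreasing in $l$ and $\sum_{l\ge j}s_l=\eta_j$. $\square$

**Definition C.2.** (Regular records). The records are *regular for $\theta$* if $\|\theta\|\le D$ and the residuals $\varepsilon_\tau=y_\tau-\langle\phi_\tau,\theta\rangle$ satisfy
$$|\varepsilon_\tau|\le H,\qquad \Big\|\sum_\tau\phi_\tau\varepsilon_\tau\Big\|_{\Lambda^{-1}}\le b_0 .$$

**Proposition C.3.** *If the records are regular for $\theta$, then for each fixed $v\neq0$,*
$$\langle v,w^i-\theta\rangle=\sigma\sqrt S\,g^i+M+F.$$
*The $g^i$ are independent standard normal variables, independent of the indices. The variables $M,F$ depend only on the indices, and*
$$|F|\le8b\sqrt{\ell S},\qquad \mathbb EM^2\le4b^2\,\mathbb ES,\qquad \Pr\big(M<-9b\iota\sqrt S\big)\le3\ell e^{-\iota}.$$

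*Proof.* We compare each chain with a deterministic path ending at $\theta$. Put
$$u=(G+I/m)^{-1}\frac1k\sum_\tau\phi_\tau\varepsilon_\tau .$$
Since $G+I/m\succeq\Lambda/k$,
$$u^\top(G+I/m)u\le b_0^2/k\le b^2/m. \tag{4}$$
In particular, $\|u\|\le b$. Let $z_j=\Pi_{j,m}u$ and $\theta_j=\theta+u-z_j$. Then
$$\theta_m=\theta,\qquad \|u-z_j\|\le b,\qquad \|\theta_0\|\le2b,\qquad \theta_j-\theta_{j-1}=-\eta_jGz_j.$$

The residual $\zeta_j=y_{\tau_j}-\langle\psi_j,\theta_{j-1}\rangle$ satisfies $|\zeta_j|\le2b$ and $\mathbb E[\psi_j\zeta_j]=u/m+Gz_{j-1}$. The update can be written as
$$w_j^i-\theta_j=(I-\eta_j\psi_j\psi_j^\top)(w_{j-1}^i-\theta_{j-1})+\eta_j\psi_j\zeta_j+\eta_jGz_j+\sigma\sqrt{s_j}\,\xi_j^i .$$
Unroll this and take the inner product with $v$. Given the indices, the Gaussian parts are independent across chains and have variance $\sigma^2S$. The other parts are
$$M=\sum_j\big(X_j-\mathbb E[X_j\mid\tau_{j+1},\dots,\tau_m]\big),\qquad F=-\langle v_0,\theta_0\rangle+\sum_j\eta_j\langle v_j,c_j\rangle,$$
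where $X_j=\eta_j\langle v_j,\psi_j\rangle\zeta_j$ and $c_j=u/m+Gz_{j-1}+Gz_j$.

*Bound on $F$.* We have $\|Gz_{j-1}\|\le\|Gz_j\|$ and
$$\eta_j\|Gz_j\|^2\le z_j^\top Gz_j-z_{j-1}^\top Gz_{j-1}.$$
Telescoping and (4) give
$$\sum_j\eta_j\|c_j\|^2\le2\|u\|^2/m+8u^\top Gu\le8b^2/m .$$
By (1), $\sum_j\eta_j\|v_j\|^2\le2mS$. Cauchy–Schwarz bounds the sum in $F$ by $4b\sqrt S$ in absolute value. Proposition C.1 bounds the first term by $2b\sqrt{S/\eta_1}=4b\sqrt{\ell S}$.

*Bounds on $M$.* Revealing the indices in the order $m,\dots,1$ makes $M$ a sum of martingale differences. Proposition C.1 gives
$$\sum_jX_j^2\le4b^2S,\qquad |X_j|\le2b\sqrt{S_j}.$$
The first inequality yields the second-moment bound.

Fix $s>0$, and put $\lambda=1/(4b\sqrt s)$ and $Y_j=-\lambda X_j\mathbf 1\{S_j\le s\}$. The indicator is predictable and $|Y_j|\le1/2$. Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$,
$$\mathbb E\exp\sum_j\big(Y_j-\mathbb E[Y_j\mid\tau_{j+1},\dots,\tau_m]-Y_j^2\big)\le1 .$$
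Outside an event of probability $e^{-\iota}$, therefore, $S\le s$ implies $-M\le b\sqrt s\,(1+4\iota)$.

By (1), $e^{-2\ell}\|v\|^2\le S\le\|v\|^2$. Take a union bound over $s=e^{-q}\|v\|^2$ for $q=0,\dots,2\ell$. One of these values lies in $[S,eS]$, and $\sqrt e\,(1+4\iota)\le9\iota$. $\square$

**Lemma C.4.** (Error bound). *If the records are regular for $\theta$, then*
$$\mathbb E\|w^i-\theta\|_\Lambda^2\le10\,\ell d\sigma^2\frac km=2890\,\ell d\iota^2\Big(\frac{D^2k}m+b_0^2\Big).$$

*Proof.* The second-moment recursion below is in the style of Varre et al. (2021). We have $\mathbb ES=v^\top Z_mv$, where
$$Z_0=0,\qquad Z_j=\mathbb E\big[(I-\eta_j\psi_j\psi_j^\top)Z_{j-1}(I-\eta_j\psi_j\psi_j^\top)\big]+s_jI .$$
Proposition C.3 gives $\mathbb E(M+F)^2\le136\,\ell b^2\,\mathbb ES\le\sigma^2\mathbb ES$. As $v$ is arbitrary,
$$\mathbb E(w^i-\theta)(w^i-\theta)^\top\preceq2\sigma^2Z_m. \tag{5}$$
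Also $Z_m\preceq I$, since $S\le\|v\|^2$. It remains to bound $f_j=\operatorname{tr}(GZ_j)$.

Expanding the recursion gives
$$Z_j\preceq(I-\eta_jG)Z_{j-1}(I-\eta_jG)+\eta_j^2N_j+s_jI,$$
where $N_j=\mathbb E[(\psi_j^\top Z_{j-1}\psi_j)\psi_j\psi_j^\top]\succeq0$ has trace at most $f_{j-1}$. Hence
$$f_j\le\sum_{l\le j}s_l\operatorname{tr}(G\Pi_{l,j}^2)+\sum_{l\le j}\eta_l^2\,\|G\Pi_{l,j}^2\|\,f_{l-1}. \tag{6}$$
Since $\sum_{l\le j}\eta_lG\Pi_{l,j}=I-\Pi_{0,j}\preceq I$, (1) bounds the first sum by $(\ell d+1)/m\le2\ell d/m$.

For the second sum, let $t_l=\eta_{l+1}+\dots+\eta_j$. Then
$$\|G\Pi_{l,j}^2\|\le\max_{0\le\lambda\le1}\lambda e^{-2\lambda t_l}\le\frac1{1+t_l},\qquad \frac{\eta_l}{1+t_l}\le2\log\frac{1+t_{l-1}}{1+t_l}.$$
The coefficients of the $f_{l-1}$ in (6) thus sum to at most $2\eta_1\log(1+m)\le1/2$. It follows that $\max_jf_j\le4\ell d/m$. By (5),
$$\mathbb E\|w^i-\theta\|_\Lambda^2\le2\sigma^2(d+4\ell dk/m)\le10\,\ell d\sigma^2k/m.\qquad\square$$

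**Lemma C.5.** (Optimism). *If the records are regular for $\theta$, then for every fixed $v$,*
$$\Pr\Big(\max_i\langle v,w^i\rangle<\langle v,\theta\rangle\Big)\le4\ell e^{-\iota}.$$

*Proof.* The case $v=0$ is trivial. Otherwise, outside an event of probability $3\ell e^{-\iota}$, Proposition C.3 gives $M+F\ge-17b\iota\sqrt S=-\sigma\sqrt S$. It then suffices that some $g^i\ge1$. This fails with probability at most $0.842^{6\iota}\le e^{-\iota}$. $\square$

We return to Algorithm 2. Let $W_t$ be the length of phase $t$, and let $N$ be the number of phases.

The random numbers used for training in phase $t-1$ do not affect that phase's trajectories. We may therefore regard the sweep deployed in phase $t$ as drawn *after* phase $t-1$ ends, with its length $m$ already determined. Completing all sweeps up to length $m$ takes $H(2m-1)$ updates, so
$$m\ge\tfrac14\min\{JW_{t-1},\,k_{t-1}\}. \tag{7}$$

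For a deployed critic, write $\theta_h=\theta_h^{V_{h+1}}$, and call layer $h$ *regular* if its records are regular for $\theta_h$. Regularity is decided before that layer's random numbers are drawn. Lemmas C.4 and C.5 therefore apply conditionally to each regular layer.

**Lemma C.6.** *Let $R=10KHn(2HK+25\iota b_0\sqrt d)/\delta$. With probability at least $1-\delta/5$, every deployed weight has norm at most $R$ and every deployed layer is regular.*

*Proof.* Labels lie in $[0,2H]$, the update matrices are contractions, and $\sigma\le25\iota b_0$. Each output therefore has expected norm at most $2HK+25\iota b_0\sqrt d$. At most $KHn$ weights are deployed, so by Markov's inequality the norm bound fails with probability at most $\delta/10$.

For regularity we use the covering argument of Jin et al. (2020), with Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable $\phi_\tau$ and martingale differences $|\varepsilon_\tau|\le H$, that theorem states that with probability at least $1-p$, for all $k$,
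$$\Big\|\sum_{\tau\le k}\phi_\tau\varepsilon_\tau\Big\|_{\Lambda^{-1}}^2\le H^2\big(\log\det\Lambda+2\log(1/p)\big),\qquad \Lambda=I+\sum_{\tau\le k}\phi_\tau\phi_\tau^\top .$$

Take a $1/K$-net of the radius-$R$ ball. It yields at most $(5RK)^{dn}$ tuples of $n$ weights. Apply the theorem to each tuple's value function $V$ and each $h$, with
$$\varepsilon_\tau=V(x_{h+1}^\tau)-\mathbb P_hV(x_h^\tau,a_h^\tau),\qquad p=\frac{\delta}{10H(5RK)^{dn}}.$$
By (3), rounding the weights to the net changes $V$ by at most $2/K$, and each residual by at most $4/K$. This changes the weighted norm by at most $4$, since $\|\sum_\tau\phi_\tau\alpha_\tau\|_{\Lambda^{-1}}\le\|\alpha\|_2$.

Finally, $\log\det\Lambda\le d\ell$ and $\log(5RK)=O(\ell\log C_0)$. The weighted norm is thus $O(H\sqrt{dn\ell\log C_0})$, which is at most $b_0$ for large $C_0$. The other two conditions of Definition C.2 always hold. $\square$

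**Lemma C.7.** (Number of phases). *With probability at least $1-2\delta/5$, the event of Lemma C.6 holds and $N=O(dH\ell)$.*

*Proof.* Write $\phi_h^k=\phi(x_h^k,a_h^k)$, and define
$$\Lambda_{h,t}=I+\sum_{k\le k_t}\phi_h^k(\phi_h^k)^\top,\qquad \Gamma_t=\prod_h\det\Lambda_{h,t}\in\big[1,(1+K)^{dH}\big].$$
For the critic deployed in phase $t\ge2$, put
$$\mathrm{Err}_t=\sum_{h\text{ regular}}\sum_{i=1}^n\|w_h^i-\theta_h\|^2_{\Lambda_{h,t-1}},\qquad U_t=\frac{W_{t-1}\mathrm{Err}_t}{E_0\bar W}.$$
Using (7), $D\le b_0$, $K\le dH\bar W$ and $W_{t-1}\le\bar W$, we get
$$\frac{D^2k_{t-1}}m+b_0^2\le5\Big(b_0^2+\frac{D^2dH}J\Big)\frac{\bar W}{W_{t-1}}.$$
By Lemma C.4, $U_t$ has conditional mean at most one given the history through phase $t-1$. The running product of $(1+U_t)/2$ is thus a nonnegative supermartingale. By Ville's inequality, it stays at most $10/\delta$ with probability at least $1-\delta/10$.

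The shortfall of episode $k$ equals
$$\sum_h\big(V_h(x_h^k)-\langle\phi_h^k,\theta_h\rangle\big)+\sum_h\big(\mathbb P_hV_{h+1}(x_h^k,a_h^k)-V_{h+1}(x_{h+1}^k)\big). \tag{8}$$
Apply Azuma's inequality to every interval of at most $\bar W$ episodes. With probability at least $1-\delta/10$, the second sums in (8) total at most $H\sqrt{2H\bar W\ell}\le B/2$ on each interval. Since $\langle\phi_h^k,\theta_h\rangle\ge0$, each term of the first sum is at most
$$\|\phi_h^k\|_{\Lambda_{h,t-1}^{-1}}\max_i\|w_h^i-\theta_h\|_{\Lambda_{h,t-1}}.$$

Work on these events and that of Lemma C.6. If the shortfall of phase $t$ reaches $B$, Cauchy–Schwarz gives
$$\frac{B^2}4\le W_t\,\mathrm{Err}_t\sum_h\sum_{k\text{ in phase }t}\|\phi_h^k\|^2_{\Lambda_{h,t-1}^{-1}}\le W_t\,\mathrm{Err}_t\,\frac{\Gamma_{t+1}}{\Gamma_{t-1}}.$$
The last step uses $\det(I+P)\ge1+\operatorname{tr}P$ for $P\succeq0$. As $B^2/4=4E_0\bar W$,
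$$(1+U_t)\,\frac{W_t}{W_{t-1}}\,\frac{\Gamma_{t+1}}{\Gamma_{t-1}}\ge4. \tag{9}$$

Every other phase with $2\le t\le N-1$ has $W_t=\bar W$, so the left side of (9) is at least $1$. There are at most $dH$ such phases. Multiplying over $t=2,\dots,N-1$ and telescoping,
$$4^{N-2-dH}\le2^{N-2}\cdot\frac{10}\delta\cdot K\cdot(1+K)^{2dH}.$$
Taking logarithms proves the claim. $\square$

These lemmas give the main theorem.

**Theorem C.8.** *Consider a linear MDP with a maximization routine satisfying (2). Let $\delta\in(0,1)$ and $J\ge1$, and run Algorithm 2 with the parameters in Table 2. Assume one of the following.*

*(a) The initial states are arbitrary but fixed in advance, and $\iota=\ell$.*

*(b) Each initial state may depend on past trajectories and deployed critics, and $\iota=C_0d\ell$.*

*Then, with probability at least $1-\delta$,*
$$\operatorname{Regret}(K)=O\left(\iota^2\ell^2\,d^{3/2}H^{3/2}\sqrt T\,\Big(1+\frac D{\sqrt{HJ}}\Big)\right).$$
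*Each environment step uses $O(J\iota)$ calls to $\hat a$ and $\phi$, and $O(J\iota d)$ other operations.*

Case (a) includes i.i.d. initial states, by conditioning. Taking $D=2H\sqrt d$ gives the last two rows of Table 1. If $D=O(H)$, then $J=1$ already gives $\tilde O(d^{3/2}H^2\sqrt T)$ in case (a).

*Proof of Theorem C.8.* Choosing an action or computing a label takes $n$ calls to $\hat a$, and an update takes $O(nd)$ further operations. This proves the cost bound.

If $K<dH$, the trivial regret bound $HK$ suffices. Assume $K\ge dH$, so that $\bar W\le2K/(dH)$. Let $V_1^k$ be the deployed value function in episode $k$, and let $\mathcal R_k=\sum_hr_h^k$. Then
$$\operatorname{Regret}(K)\le2H+\underbrace{\sum_{k\ge3}(V_1^*-V_1^k)(x_1^k)}_{(i)}+\underbrace{\sum_{k\ge3}\big(V_1^k(x_1^k)-\mathcal R_k\big)}_{(ii)}+\underbrace{\sum_{k\ge3}\big(\mathcal R_k-V_1^{\pi^k}(x_1^k)\big)}_{(iii)}.$$

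**Term (i).** For a deployed critic, call $(x,a)$ *bad at $h$* if $Q_h(x,a)<\langle\phi(x,a),\theta_h\rangle$. With $a^*=\pi_h^*(x)$, (3) and $V_h^*\le H$ give
$$(V_h^*-V_h)^+(x)\le\big[\mathbb P_h(V_{h+1}^*-V_{h+1})^+\big](x,a^*)+\frac1K+H\,\mathbf 1\{(x,a^*)\text{ is bad at }h\}. \tag{10}$$

In case (a), let $\nu_h^k$ be the law of $(x_h,a_h)$ under $\pi^*$ started at $x_1^k$. This measure is deterministic. Define
$$Y=\sum_{\text{deployed critics}}\ \sum_{h\text{ regular}}\ \sum_{k=1}^K\nu_h^k(\text{pairs bad at }h).$$
Lemma C.5 and Fubini's theorem give $\mathbb EY\le4K^2H\ell e^{-\ell}\le\delta/10$. So $Y\le1$ with probability at least $1-\delta/10$. When all layers are also regular, unrolling (10) gives $(i)\le H+HY\le2H$.

In case (b), apply Lemma C.5 to every point of a $1/(2RK)$-net of the unit ball. The total failure probability is at most $KH(5RK)^d\cdot4\ell e^{-\iota}\le\delta/10$ for large $C_0$. On the event of Lemma C.6 we have $\|w_h^i-\theta_h\|\le2R$, so $Q_h\ge\langle\phi,\theta_h\rangle-1/K$ everywhere. Then (10) holds with $2/K$ in place of its last two terms, and again $(i)\le2H$.

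**Term (ii).** Each phase has shortfall at most $B+H$. By Lemma C.7,
$$(ii)\le N(B+H)=O\big(\ell\sqrt{dHKE_0}\big).$$
Table 2 gives $E_0=O\big(\iota^4\ell^2d^2H^3(1+D^2/(HJ))\big)$. Substituting this and $T=KH$ yields the stated order.

**Term (iii).** This is a sum of martingale differences bounded by $H$. It is at most $H\sqrt{2K\ell}$ with probability at least $1-\delta/10$.

The failure probabilities sum to less than $\delta$. $\square$

We now show that adding chains to the existing algorithm cannot achieve the same result. Consider Algorithm 2 of the PETS paper with exact maximization, regularizer $1$, and the maximum over $n$ chains from its Theorem C.11. Thus
$$Q_h=\operatorname{clip}_{[0,H-h+1]}\max_i\langle\phi,w_h^i\rangle$$
supplies both the greedy actions and the targets $V_h=\max_aQ_h$.

The chains start at zero and persist between episodes. In each episode, for $h=H,\dots,1$, each chain takes $J'$ full-batch steps, with the prescribed step size $1/(4\lambda_{\max}(\Lambda))$ and constant temperature $\beta^{-1}=\varsigma^2$. If $\Lambda$ is the layer's current regularized Gram matrix and $\hat w$ its current ridge solution, a step is
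$$w\leftarrow w-\alpha\Lambda(w-\hat w)+\varsigma\sqrt\alpha\,\xi,\qquad \alpha=\frac1{2\lambda_{\max}(\Lambda)},\qquad \xi\sim\mathcal N(0,I). \tag{11}$$

**Theorem C.9.** *There are absolute constants $\varsigma_0,C,c>0$ with the following property. Let $n,J'\ge1$, $\varsigma\ge\varsigma_0$ and $L=\lceil C\varsigma^2\log(2nK)\rceil$, and suppose $J'L^3\le K$. Then there is a linear MDP with $H=2$, $d=19$, two actions, and initial states fixed in advance, on which the algorithm above satisfies*
$$\mathbb E\operatorname{Regret}(K)\ge\frac{cK}{J'L}.$$

For polylogarithmic $\varsigma\ge\varsigma_0$ and polynomially many chains, worst-case regret $\tilde O(\sqrt K)$ therefore requires $J'=\tilde\Omega(\sqrt K)$.

*Proof of Theorem C.9.* We make a second-layer value drop abruptly. One first-layer direction follows quickly and another slowly, which leaves every chain pessimistic about the same action.

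**The instance.** Let $e_0,\dots,e_3$ be orthonormal in $\mathbb R^{19}$. States $o,x,y_1,y_2,y_3$ have action-independent features
$$e_0,\qquad e_3/4,\qquad e_1,\qquad e_2,\qquad (e_1+e_2)/2.$$
A decision state $z$ has a *safe* action with feature $e_0$ and a second action with feature $e_1$. Set
$$\mu_h=(e_0+e_1+4e_3)\delta_o+e_2\delta_x,\qquad \vartheta_1=\tfrac34e_0+e_1+e_2,\qquad \vartheta_2=0.$$
This is a linear MDP with the required normalization. The safe action at $z$ loses $1/4$.

Put $\rho=\varsigma\sqrt{\log(2n)}$, $\kappa=10^{-3}$, $U=K/(J'L)\ge L^2$ and $u=\lfloor U/100\rfloor$. Let $\gamma=\log(C_1\rho/\kappa)$, where the absolute constant $C_1$ is chosen below. We choose $\varsigma_0$ and $C$ large after $C_1$. The initial states follow this schedule.

| Stage | Episodes and initial states |
|---|---|
| 0 | $\lceil K/2\rceil$ from $o$ |
| 1 | $L$ from $y_1$, then $L$ from $y_2$ |
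| 2 | $\lceil2\gamma U\rceil$ from $o$ |
| 3 | $u$ from $y_3$ |
| 4 | $2u$ from $o$ |
| 5 | $u$ from $z$ |

The schedule fits within $K$ episodes because $\gamma\le L/100$. All remaining episodes start at $o$.

We analyze an auxiliary run in which the safe action is forced at $z$. Condition on its transitions, and suppose that at least $u/4$ episodes of Stage 3 reach $x$. This has probability at least $1/2$. All Gram matrices are now deterministic, and after Stage 0 we have $1/(2K)\le\alpha\le1/K$.

**Scalar dynamics.** On the span of the features, the Gram matrices are diagonal in $e_0,\dots,e_3$ through Stage 1. Afterwards they are diagonal in $e_0,e_\pm,e_3$, where $e_\pm=(e_2\pm e_1)/\sqrt2$. Over a stretch of steps, a coordinate $g$ with current eigenvalue $\lambda$ obeys
$$g_{\rm end}=P\,g_{\rm start}+(1-P)\,\bar g+\chi,\qquad P=\prod(1-\alpha\lambda). \tag{12}$$
Here $\bar g$ is a weighted average of its ridge targets, so $|\bar g|\le3$. The term $\chi$ is a centered Gaussian. Its variance evolves as $s\mapsto(1-\alpha\lambda)^2s+\alpha\varsigma^2$, and is therefore at most $\varsigma^2/\min\lambda$.

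Five coordinates matter: $e_0,e_+,e_-$ in layer 1, and $e_0,e_3$ in layer 2. Layer-2 targets are zero.

The layer-2 coordinate $g_3$ along $e_3$ has variance $\varsigma^2/2$ after the first step, and at least that throughout Stage 0. In Stage 1 it has $P\ge1-2/L$, so its variance stays at least $\varsigma^2/4$. It is independent across chains. Standard bounds on Gaussian maxima give absolute constants $C_1,c_1$ such that, with probability at least $1/4$, at the end of Stage 1:

- all five coordinates of all chains have magnitude at most $C_1\rho-1$;
- $\max_ig_3^i\ge c_1\rho$.

After Stage 1, all five eigenvalues are at least $L/16$, so each $\chi$ has variance at most $16\varsigma^2/L$. The layer-2 $e_0$-coordinate itself satisfies the same variance bound, since its eigenvalue is at least $K/2$ from Stage 1 on.

There are $O(nK^4)$ such variables. For large $C$, a union bound shows that, with probability at least $1/5$, the two properties above hold and all these variables have magnitude at most $\kappa$. Work on this event. After Stage 1, all five coordinates then stay bounded by $C_1\rho$, and $V_2(o)\le\kappa$.

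For any first-layer chain $w$, put $p=\langle w,e_1+e_2\rangle/2$ and $q=\langle w,e_2-e_1\rangle/2$, so that $\langle w,e_1\rangle=p-q$.

**The slow direction learns a high target.** In Stage 2, $g_3$ has $\lambda=1+L/16\le L/12$. Hence
$$P\ge\exp\Big(-2\cdot\frac{L}{12K}\cdot3\gamma UJ'\Big)=e^{-\gamma/2}.$$
This gives $\max_ig_3^i\ge c_1\sqrt{\kappa\rho/C_1}-\kappa\ge4$ for large $\varsigma_0$. So $V_2(x)=1$ throughout Stage 2.

After Stage 1, $q$ has eigenvalue $L+1$ and target
$$\frac L{L+1}\cdot\frac{V_2(x)-V_2(o)}2.$$
In Stage 2 this target is at least $0.49$, and $P\le e^{-\gamma}$ over the whole stage. By (12), every chain ends the stage with $q\ge0.48$. During Stages 3–5 the target is at least $-\kappa$, and $P\ge1-4uJ'(L+1)/K\ge0.95$. Thus $q\ge0.45$ throughout Stage 5.

**The fast directions forget it.** After Stage 3, the eigenvalues of $g_3$, $p$ and the first-layer $e_0$-coordinate are at least $u/64$. Over any $u$ episodes, these coordinates have
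$$P\le\exp\Big(-\frac{J'u^2}{128K}\Big)\le\frac{\kappa}{C_1\rho},$$
because $J'u^2/K\ge L/40000$ and $L\ge C\rho^2$.

From the middle of Stage 4 on, therefore, $V_2(x)\le\kappa$. The target of $p$ is the sum of the $2L+u$ labels from $y_1,y_2,y_3$, divided by $2+2L+u$. From that time on it is at most $1+\kappa$. The target of $\langle w,e_0\rangle$ is at least $0.74$. Throughout Stage 5, every chain consequently satisfies
$$\langle w,e_1\rangle=p-q\le1.01-0.45<0.7\le\langle w,e_0\rangle .$$

The forced action is thus the unique greedy action. By induction, the auxiliary and actual runs coincide on this event, which has probability at least $1/10$. On it the regret is at least $u/4$, and regret is always nonnegative. $\square$

## REFERENCES

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Practical ε-exploring Thompson sampling for reinforcement learning with continuous controls. Manuscript under double-blind review, Appendices A–C.

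Ding, Q., Hsieh, C.-J., and Sharpnack, J. An efficient algorithm for generalized linear bandit: Online stochastic gradient descent and Thompson sampling. *AISTATS*, 2021.

Ge, R., Kakade, S., Kidambi, R., and Netrapalli, P. The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. *NeurIPS*, 2019.

Ishfaq, H., et al. Randomized exploration in reinforcement learning with general value function approximation. *ICML*, 2021.

Ishfaq, H., et al. Provable and practical: Efficient exploration in reinforcement learning via Langevin Monte Carlo. *ICLR*, 2024.

Jin, C., Yang, Z., Wang, Z., and Jordan, M. I. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

Lin, M. Q., Asad, R., Tan, K., Ishfaq, H., Szepesvári, C., and Vaswani, S. Optimistic actor-critic with parametric policies for linear Markov decision processes. arXiv:2603.28595, 2026.

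Maillard, O.-A., Nguyen, P., Ortner, R., and Ryabko, D. Optimal regret bounds for selecting the state representation in reinforcement learning. *ICML*, 2013.

Mazumdar, E., et al. On approximate Thompson sampling with Langevin algorithms. *ICML*, 2020.

Varre, A., Pillaud-Vivien, L., and Flammarion, N. Last iterate convergence of SGD for least-squares in the interpolation regime. *NeurIPS*, 2021.

Wang, T., Zhou, D., and Gu, Q. Provably efficient reinforcement learning with linear function approximation under adaptivity constraints. *NeurIPS*, 2021.

Welling, M., and Teh, Y. W. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.

Wenger, J., et al. Posterior and computational uncertainty in Gaussian processes. *NeurIPS*, 2022.

Xu, P., et al. Langevin Monte Carlo for contextual bandits. *ICML*, 2022.

Zanette, A., et al. Frequentist regret bounds for randomized least-squares value iteration. *AISTATS*, 2020.

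Zanette, A., and Wainwright, M. J. Stabilizing Q-learning with linear architectures for provably efficient learning. *ICML*, 2022.
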